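\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\mesh}{\mathcal{T}_h}
\newcommand{\nv}{\vec{n}}
\newcommand{\tv}{\vec{t}}
\newcommand{\xv}{\vec{x}}
\newcommand{\yv}{\vec{y}}
\DeclareMathOperator{\dof}{dof}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\crl}{curl}

\begin{document}

\title[A Short Proof of the Virtual Element Regular Decomposition]{A Short Proof of the Regular Decomposition for Virtual Elements of Lowest Order}
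\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the regular decomposition, due to Boon and Nilsson, that underlies the Hiptmair-Xu preconditioner for virtual elements of lowest order. The derivative of a discrete function is replaced by a closed $H^1$ field with the same degrees of freedom, built from bubble functions. This field has a potential in $H^2$, and the decomposition follows by interpolating the potential at the nodes. The argument needs no Cl\'ement operator, no edge interpolation of rough fields, and no elliptic regularity on the elements. It covers all form degrees on contractible Lipschitz domains in two and three dimensions, with natural or essential boundary conditions, on quasi-uniform meshes whose elements and facets are uniformly star-shaped.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Virtual Element Method (VEM) \cite{Basic} extends conforming finite elements to meshes of polygons and polyhedra. In the lowest order case, its nodal, edge, facet, and cell spaces $V_h^k$ form a subcomplex of the de Rham complex \cite{Lowest}, with one degree of freedom on each mesh entity of dimension $k$.

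The linear systems posed on the edge and facet spaces become ill-conditioned as the mesh size $h$ decreases. For finite elements, Hiptmair and Xu \cite{HX} remedied this by an auxiliary space preconditioner, and Boon and Nilsson \cite{BN} carried the construction over to VEM. The main result of the latter work \cite[Thm.~3.11]{BN} is a stable splitting
\begin{align*}
 v_h=\tilde v_h+\Pi_h^k\psi_h+dp_h
\end{align*}
of each $v_h\in V_h^k$ into a high-frequency part, the interpolant of a nodal field, and the derivative of a discrete potential. Our objective is to prove this result by simpler means.

The proof in \cite{BN} follows \cite{HX} and starts from an $H^1$ potential of $dv_h$. Neither edge moments nor nodal values are bounded on $H^1$ in three dimensions, and most of the work goes into overcoming this. The edge moments are handled through the local $H^1$-regularity of virtual functions, regularity theory on convex polyhedra, inverse inequalities, and two separate edge interpolation estimates. The nodal values are replaced by a Cl\'ement operator.

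We avoid both obstacles by choosing a different potential. The decomposition does not require $d\psi=dv_h$, but only that the two sides have the same degrees of freedom. We may therefore exchange $dv_h$ for a closed $H^1$ field made of bubbles. Its potential $\psi$ lies in $H^2$ and satisfies
\begin{align*}
 \|\psi\|_1+h|\psi|_2\lesssim\|dv_h\|.
\end{align*}
In particular $\psi$ is continuous. We take $\psi_h$ to be its nodal interpolant, and every interpolation estimate reduces to the fact that a mean value is bounded by a maximum.

The ingredients are known. Facet bubbles go back to Bernardi and Raugel \cite{BR}, and a local correction of their divergence appears in \cite{GN}. Passing to a smoother function with the same degrees of freedom is the idea behind enriching operators \cite{Brenner}. The potentials are those of Costabel and McIntosh \cite{CM}, which we use one Sobolev order higher than is needed in \cite{BN}. To our knowledge, these tools have not previously been combined to obtain a discrete regular decomposition.

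We mention that decompositions on tetrahedral meshes, including graded ones, are available through local commuting projections \cite{HP}. For polytopal complexes, recent work has produced uniform Poincar\'e inequalities \cite{DDHP,DHH}, conforming liftings \cite{DDP}, and commuting quasi-interpolators \cite{CDL}. None of these constructions is used here.

Our results hold on contractible Lipschitz domains in two and three dimensions, for quasi-uniform meshes with uniformly star-shaped elements and facets (Assumption~\ref{ass:mesh}). In this setting, we contribute the following:
\begin{itemize}
 \item We prove \cite[Thm.~3.11]{BN} for all form degrees and both types of boundary conditions (Theorem~\ref{thm:main}). The convexity assumed in \cite{BN} is not needed.
 \item The same construction shows that the discrete complex is exact, with potentials bounded uniformly in $h$ (Corollary~\ref{cor:potential}).
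\end{itemize}

Section~\ref{sec:prelim} fixes the notation and states the known results on which we rely. Section~\ref{sec:decomp} contains the proof, and Section~\ref{sec:conclusion} offers concluding remarks. Only one estimate for virtual functions is quoted, and we recall its short proof in Appendix~\ref{app}.

\section{Preliminaries and notation}\label{sec:prelim}

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the domain and on the constants in Assumption~\ref{ass:mesh}. The $L^2$ norm is $\|\cdot\|$, and the $H^s$ norm and seminorm are $\|\cdot\|_s$ and $|\cdot|_s$. A further subscript indicates restriction to a subset.

\subsection{Continuous function spaces}

Throughout, $\Omega\subset\RR^n$ is a bounded, contractible Lipschitz domain and $n\in\{2,3\}$. We denote by $V^0\overset{d}{\to}\cdots\overset{d}{\to}V^n$ the de Rham complex
\begin{align*}
 H^1\xrightarrow{\grad}H^{\crl}\xrightarrow{\crl}H^{\dive}\xrightarrow{\dive}L^2, &&n&=3,\\
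 H^1\xrightarrow{\crl}H^{\dive}\xrightarrow{\dive}L^2, &&n&=2,
\end{align*}
with one of two sets of side conditions. In the \emph{natural} case, the functions in $V^0$ have zero mean. In the \emph{essential} case, the functions in $V^k$ with $k<n$ have zero trace (full, tangential, or normal, as appropriate), and those in $V^n$ have zero mean. For $n=2$, the curl of a scalar is its rotated gradient and the curl of a vector is a scalar.

We set $V^{-1}=0$, $d=0$ on $V^n$, and $\|v\|_{V^k}^2=\|v\|^2+\|dv\|^2$. A function $v$ is \emph{closed} if $dv=0$. Both complexes are exact because $\Omega$ is contractible \cite{Arnold}.

\subsection{Regular potentials}

For $s=0,1,2$, let $\HH^s$ consist of the scalar or vector fields with components in $H^s(\Omega)$ in the natural case, and in $H_0^s(\Omega)$ in the essential case. We use two results of Costabel and McIntosh, both valid for $0<k<n$.
\begin{enumerate}
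 \item[(a)] \cite[Thm.~4.6]{CM} There are linear operators $R$ and $L$ such that $dRw=w-Lw$ for all closed $w\in\HH^1\cap V^{k+1}$. The operator $R$ is bounded from $\HH^s$ to $\HH^{s+1}$ for both $s=0$ and $s=1$. The operator $L$ is smoothing, and in particular bounded from $\HH^0$ to $\HH^1$.
 \item[(b)] \cite[Thm.~1.1]{CM} Since the cohomology is trivial, $d$ maps $\HH^2$ onto the closed elements of $\HH^1\cap V^{k+1}$. By the open mapping theorem, each such $g$ equals $d\chi$ for some $\chi\in\HH^2$ with $\|\chi\|_2\lesssim\|g\|_1$.
\end{enumerate}

\begin{lemma}[Regular potential]\label{lem:CM}
Let $0<k<n$ and let $w\in\HH^1\cap V^{k+1}$ be closed. Then there is a $\psi\in\HH^2$ with
\begin{align*}
 d\psi&=w, & \|\psi\|_1&\lesssim\|w\|, & \|\psi\|_2&\lesssim\|w\|_1.
\end{align*}
\end{lemma}
\begin{proof}
The field $Lw=w-dRw$ is closed and lies in $\HH^1\cap V^{k+1}$. Hence $Lw=d\chi$ with $\|\chi\|_2\lesssim\|Lw\|_1\lesssim\|w\|$. Take $\psi:=Rw+\chi$.
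\end{proof}

\subsection{Virtual element spaces of lowest order}

Let $\mesh$ be a conforming polytopal mesh of $\Omega$. Its entities are the elements $K$, the facets $F$, the edges $E$, and the nodes. Each facet carries a fixed unit normal $\nv$ and each edge a fixed unit tangent $\tv$.

\begin{assumption}\label{ass:mesh}
There is an $h>0$ such that every entity of positive dimension has diameter $\lesssim h$ and is star-shaped with respect to a ball of radius $\gtrsim h$ in its own affine hull.
\end{assumption}

It follows that $h\lesssim1$, that an entity of dimension $m$ has measure comparable to $h^m$, and that the number of facets and edges of an element is uniformly bounded; see \cite[Sec.~2]{BM} for the last point.

\begin{remark}
In \cite[Assumption~2.1]{BN}, the entities of dimension $m\geq 1$ are convex, with diameter comparable to $h$ and measure comparable to $h^m$. Such a set has width $\gtrsim h$ in every direction, so it contains a ball of radius $\gtrsim h$. Those meshes therefore satisfy Assumption~\ref{ass:mesh}.
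\end{remark}

We use the same local spaces as \cite{BN}, which come from \cite{Lowest}. For a polytope $P$, let $\xv_P$ be the position vector relative to its centroid. On a polygon $P$, which is an element if $n=2$ and a facet if $n=3$, let
\begin{align*}
 V_h^0(P)&:=\Big\{v\in H^1(P)\cap C(\overline P):\ \Delta v\in\PP_0,\ v|_E\in\PP_1\ \forall E,\ \int_P\grad v\cdot\xv_P=0\Big\},\\
 V_h^1(P)&:=\Big\{v\in[L^2(P)]^2:\ \dive v,\,\crl v\in\PP_0,\ (v\cdot\nv_{\partial P})|_E\in\PP_0\ \forall E,\ \int_Pv\cdot\xv_P^\perp=0\Big\}.
\end{align*}
On a polyhedron $K$, let
\begin{align*}
 V_h^0(K):=\big\{&v\in H^1(K)\cap C(\overline K):\ \Delta v=0,\ v|_F\in V_h^0(F)\ \forall F\big\},\\
 V_h^1(K):=\Big\{&v\in H^{\crl}(K):\ \dive v=0,\ \crl\crl v\in[\PP_0]^3,\ (\nv\times v)|_F\in V_h^1(F)\ \forall F,\\
 &v\cdot\tv\text{ single-valued on each edge},\ \int_K\crl v\cdot(\xv_K\times\yv)=0\ \forall\yv\in\RR^3\Big\},\\
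 V_h^2(K):=\Big\{&v\in[L^2(K)]^3:\ \dive v\in\PP_0,\ \crl v\in[\PP_0]^3,\ (v\cdot\nv)|_F\in\PP_0\ \forall F,\\
 &\int_Kv\cdot(\xv_K\times\yv)=0\ \forall\yv\in\RR^3\Big\}.
\end{align*}
Finally, $V_h^n(K):=\PP_0$ and $V_h^k:=\{v\in V^k: v|_K\in V_h^k(K)\ \forall K\in\mesh\}$.

Each entity $\sigma$ of dimension $k$ carries one degree of freedom $\dof_\sigma(v)$. It is the value of $v$ at a node, or the \emph{mean} over $\sigma$ of $v\cdot\tv$ on an edge ($n=3$), of $v\cdot\nv$ on a facet, or of $v$ on an element. The canonical interpolant $\Pi_h^kv$ is the virtual function with the same degrees of freedom as $v$.

We take the following basic properties from \cite{Lowest}. The degrees of freedom are unisolvent, the local spaces contain the constants, and $dV_h^k(K)\subseteq V_h^{k+1}(K)$. Moreover, Stokes' formula holds on each entity $\tau$ of dimension $k+1$:
\begin{align}\label{eq:stokes}
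 |\tau|\dof_\tau(dv)=\sum_{\sigma\subset\partial\tau}\pm|\sigma|\dof_\sigma(v).
\end{align}
Here the signs are given by the orientations, and $|\sigma|=1$ for a node.

\subsubsection{Useful inequalities}

The next lemma collects classical estimates on star-shaped domains.

\begin{lemma}[Local inequalities {\cite[Ch.~4]{BS}, \cite[Lem.~2.1]{BM}, \cite[Lem.~III.3.1]{Galdi}}]
Let $K\in\mesh$ and let $\bar z$ denote the mean of $z$ over $K$. Then
\begin{align}
 \|z-\bar z\|_K+h^{1/2}\|z-\bar z\|_{\partial K}&\lesssim h|z|_{1,K}, & z&\in H^1(K),\label{eq:poincare}\\
 h^{n/2}\|z-\bar z\|_{L^\infty(K)}&\lesssim h|z|_{1,K}+h^2|z|_{2,K}, & z&\in H^2(K).\label{eq:sobolev}
\end{align}
Furthermore, for each $g\in L^2(K)$ with zero mean there is an $r\in[H_0^1(K)]^n$ with
\begin{align}\label{eq:bogovskii}
 \dive r&=g, & \|r\|_K+h|r|_{1,K}&\lesssim h\|g\|_K.
\end{align}
\end{lemma}

The only estimate that we quote for virtual functions concerns a single element.

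\begin{lemma}[Bound by the degrees of freedom {\cite[Prop.~3.1, Prop.~4.1, Cor.~4.3]{BM}}]\label{lem:dof}
For $0<k<n$ and $v\in V_h^k(K)$,
\begin{align*}
 \|v\|_K\lesssim h^{n/2}\max_{\sigma\subset\overline K}|\dof_\sigma(v)|.
\end{align*}
\end{lemma}

\subsubsection{The auxiliary nodal space}

Let $W_h^k$ be the space of $H^1$ fields in $V^k$ whose $\binom nk$ components belong to $V_h^0(K)$ on every element. For a continuous vector field $u$, we denote its componentwise nodal interpolant by $I_hu$.

\section{Regular decomposition for virtual elements}\label{sec:decomp}

We first interpolate $H^2$ fields, and then show that every closed facet or cell function is the derivative of such an interpolant. The decomposition follows from these two facts.

\subsection{Interpolation of regular fields}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $0<k<n$ and let $\psi\in\HH^2$ be a vector field. Then $\Pi_h^k\psi\in V_h^k$, $I_h\psi\in W_h^k$, $d\Pi_h^k\psi=\Pi_h^{k+1}d\psi$, and
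\begin{align}\label{eq:interp}
 \|h^{-1}\Pi_h^k(\psi-I_h\psi)\|+\|I_h\psi\|_1+\|\Pi_h^k\psi\|\lesssim\|\psi\|_1+h|\psi|_2.
\end{align}
\end{lemma}
\begin{proof}
Since $n\le3$, the field $\psi$ is continuous on $\overline\Omega$, and it vanishes on $\partial\Omega$ in the essential case. Both interpolants are therefore defined and satisfy the boundary conditions. Formula \eqref{eq:stokes} holds for $\psi$ by density. It shows that $d\Pi_h^k\psi$ and $d\psi$ have the same degrees of freedom, which is the commuting property.

Fix $K\in\mesh$, let $u:=\psi-\bar\psi$, and let $M:=\|u\|_{L^\infty(K)}$. We claim that
\begin{align}\label{eq:local}
 \|\Pi_h^ku\|_K+\|\Pi_h^kI_hu\|_K+\|I_hu\|_K+h|I_hu|_{1,K}\lesssim h^{n/2}M.
\end{align}
Let $z$ be a component of $I_hu$. It is linear on the edges, so $|z|\le M$ there. For $n=3$, the constraint $\int_F\grad z\cdot\xv_F=0$ on a facet and an integration by parts give
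\begin{align*}
 2\int_Fz=\int_{\partial F}z\,\xv_F\cdot\nv_{\partial F}.
\end{align*}
Thus the mean of $z$ over any edge or facet is $\lesssim M$ in modulus. The degrees of freedom of both $u$ and $I_hu$ are then $\lesssim M$, and Lemma~\ref{lem:dof} bounds the first two terms of \eqref{eq:local}.

The degrees of freedom of $dz\in V_h^1(K)$ are difference quotients of $z$ along the edges, hence $\lesssim M/h$. Lemma~\ref{lem:dof} therefore also bounds the fourth term. For the third, \eqref{eq:poincare} gives, with any facet $F$ of $K$,
\begin{align*}
 \|z\|_K\lesssim h|z|_{1,K}+h^{n/2}\Big|\frac1{|F|}\int_Fz\Big|\lesssim h^{n/2}M.
\end{align*}
This proves \eqref{eq:local}.

Both interpolants preserve constants, so on $K$ we have
\begin{align*}
 \Pi_h^k(\psi-I_h\psi)&=\Pi_h^ku-\Pi_h^kI_hu, & I_h\psi&=I_hu+\bar\psi, & \Pi_h^k\psi&=\Pi_h^ku+\bar\psi.
\end{align*}
Moreover, $\|\bar\psi\|_K\le\|\psi\|_K$, and $h^{n/2}M\lesssim h(|\psi|_{1,K}+h|\psi|_{2,K})$ by \eqref{eq:sobolev}. We obtain \eqref{eq:interp} by inserting these bounds, squaring, and summing over the elements.
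\end{proof}

\subsection{Lifting of closed discrete functions}\label{sec:lifting}

We use two kinds of bubbles. The element bubble $b_K\in H_0^1(K)$ has mean one over $K$. The facet bubble $b_F\in H^1(\Omega)$ has mean one over $F$, and it vanishes on all other facets and outside the elements adjacent to $F$. Both satisfy $|b|+h|\grad b|\lesssim1$.

Suitable multiples of the function $\max\{0,1-|\xv-\yv|/(ch)\}$ have these properties, with $c>0$ small and independent of $h$. For $b_K$, let $\yv=\yv_K$ be the center of the ball of $K$ from Assumption~\ref{ass:mesh}. For $b_F$, let $\yv=\yv_F$ be the center of the ball of $F$. An adjacent element $K$ contains the cone over that ball with apex $\yv_K$. This cone has height $\gtrsim h$ and diameter $\lesssim h$, so it contains a half-ball of radius $ch$ about $\yv_F$. We restrict the function to these one or two half-balls and extend it by zero.

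\begin{lemma}[Lifting]\label{lem:lift}
Let $0<k<n$ and let $w_h\in V_h^{k+1}$ be closed. Then there is a closed $w\in\HH^1\cap V^{k+1}$ with
\begin{align*}
 \Pi_h^{k+1}w&=w_h, & \|w\|+h|w|_1&\lesssim\|w_h\|.
\end{align*}
\end{lemma}
\begin{proof}
There are two cases.
\begin{itemize}
 \item ($k=n-1$) The function $w_h$ is piecewise constant, and $w:=w_h\sum_Kb_K$ has the required properties.
 \item ($k=1$, $n=3$) Let $\alpha_F$ be the constant value of $w_h\cdot\nv$ on the facet $F$, and set
 \begin{align*}
  u:=\sum_F\alpha_Fb_F\nv.
 \end{align*}
 This field has the same flux as $w_h$ through every facet. It lies in $\HH^1$, because $\alpha_F=0$ on the boundary in the essential case. Since $\dive w_h=0$, each facet $F$ of an element $K$ satisfies
 \begin{align*}
  |F|\,|\alpha_F|=\Big|\int_Kw_h\cdot\grad b_F\Big|\lesssim h^{1/2}\|w_h\|_K.
 \end{align*}
 Consequently,
 \begin{align*}
  \|u\|_K+h|u|_{1,K}\lesssim h^{3/2}\max_{F\subset\partial K}|\alpha_F|\lesssim\|w_h\|_K.
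 \end{align*}
 Next, $\int_K\dive u=\int_K\dive w_h=0$. By \eqref{eq:bogovskii}, there is an $r_K\in[H_0^1(K)]^3$ with $\dive r_K=\dive u$ on $K$ and $\|r_K\|_K+h|r_K|_{1,K}\lesssim\|w_h\|_K$. Extend it by zero. Then $w:=u-\sum_Kr_K$ is divergence-free, has the same fluxes as $u$, and satisfies the bound.\qedhere
\end{itemize}
\end{proof}

\subsection{Stable potentials}

\begin{theorem}[Regular potential of a discrete function]\label{thm:potential}
Let $0<k<n$ and let $w_h\in V_h^{k+1}$ be closed. Then there is a $\psi\in\HH^2$ with
\begin{align*}
 d\Pi_h^k\psi&=w_h, & \|\psi\|_1+h|\psi|_2&\lesssim\|w_h\|.
\end{align*}
\end{theorem}
\begin{proof}
Take $w$ from Lemma~\ref{lem:lift} and its potential $\psi$ from Lemma~\ref{lem:CM}. Then
\begin{align*}
 \|\psi\|_1+h|\psi|_2\lesssim\|w\|+h\|w\|_1\lesssim\|w_h\|,
\end{align*}
and Lemma~\ref{lem:interp} gives $d\Pi_h^k\psi=\Pi_h^{k+1}w=w_h$.
\end{proof}

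\begin{corollary}[Stable discrete potential]\label{cor:potential}
Let $1\le k\le n$ and let $z_h\in V_h^k$ be closed. Then $z_h=dp_h$ for some $p_h\in V_h^{k-1}$ with $\|p_h\|_{V^{k-1}}\lesssim\|z_h\|$.
\end{corollary}
\begin{proof}
We again distinguish two cases.
\begin{itemize}
 \item ($k\ge2$) Theorem~\ref{thm:potential} provides $\phi\in\HH^2$ with $d\Pi_h^{k-1}\phi=z_h$. We set $p_h:=\Pi_h^{k-1}\phi$ and use \eqref{eq:interp}.
 \item ($k=1$) The continuous complex is exact, so $z_h=dp$ with $p\in V^0$, and $\|p\|_1\lesssim\|z_h\|$ by the Poincar\'e inequality. It remains to show that $p\in V_h^0$. Fix $K\in\mesh$. By \eqref{eq:stokes}, the oriented edge moments $|E|\dof_E(z_h)$ sum to zero around every two-dimensional entity in $\overline K$. As $\overline K$ is simply connected, they are differences of nodal values. These values define a $q\in V_h^0(K)$, and $dq=z_h$ on $K$ by unisolvence. Hence $p-q$ is constant on $K$ and $p|_K\in V_h^0(K)$.\qedhere
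\end{itemize}
\end{proof}

\subsection{The main result}

\begin{theorem}[Virtual element regular decomposition]\label{thm:main}
Let $\Omega\subset\RR^n$, $n\in\{2,3\}$, be a bounded, contractible Lipschitz domain and let Assumption~\ref{ass:mesh} hold. For $0\le k\le n$ and natural or essential boundary conditions, every $v_h\in V_h^k$ can be written as
\begin{align}\label{eq:decomp}
 v_h=\tilde v_h+\Pi_h^k\psi_h+dp_h,
\end{align}
where $\tilde v_h\in V_h^k$, $\psi_h\in W_h^k$, and $p_h\in V_h^{k-1}$ satisfy
\begin{align}\label{eq:bounds}
 \|h^{-1}\tilde v_h\|+\|\psi_h\|_1&\lesssim\|dv_h\|, & \|p_h\|_{V^{k-1}}&\lesssim\|v_h\|_{V^k}.
\end{align}
\end{theorem}
\begin{proof}
For $k=0$, take $\psi_h=v_h$, $\tilde v_h=0$, $p_h=0$, and use the Poincar\'e inequality. For $k=n$, take $\tilde v_h=0$, $\psi_h=0$, and $p_h$ from Corollary~\ref{cor:potential}.

For $0<k<n$, apply Theorem~\ref{thm:potential} to $w_h=dv_h$ and set
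\begin{align*}
 \psi_h&:=I_h\psi, & \tilde v_h&:=\Pi_h^k(\psi-\psi_h), & z_h&:=v_h-\Pi_h^k\psi.
\end{align*}
Then $v_h=\tilde v_h+\Pi_h^k\psi_h+z_h$, and Lemma~\ref{lem:interp} yields
\begin{align*}
 \|h^{-1}\tilde v_h\|+\|\psi_h\|_1+\|\Pi_h^k\psi\|\lesssim\|dv_h\|.
\end{align*}
In particular, $\|z_h\|\lesssim\|v_h\|_{V^k}$. Since $dz_h=0$, Corollary~\ref{cor:potential} gives $z_h=dp_h$ with the second bound in \eqref{eq:bounds}.
\end{proof}

The preconditioner for facet elements in three dimensions uses a further splitting of the potential \cite[Cor.~3.12]{BN}, which follows in the usual way.

\begin{corollary}[Deeper decomposition]
For $k\ge1$, the term $dp_h$ in \eqref{eq:decomp} equals $d\tilde p_h+d\Pi_h^{k-1}\phi_h$, where $\tilde p_h\in V_h^{k-1}$, $\phi_h\in W_h^{k-1}$, and $\|h^{-1}\tilde p_h\|+\|\phi_h\|_1\lesssim\|v_h\|_{V^k}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $p_h$, and use $dd=0$ and $\|dp_h\|\lesssim\|v_h\|_{V^k}$.
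\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the regular decomposition of the lowest order virtual element spaces from one bubble construction and one maximum norm estimate. Lifting the discrete derivative to $H^1$ costs a factor $h^{-1}$ in the $H^2$ seminorm of the potential, and nodal interpolation recovers exactly this factor. No regularity of the facet and edge functions is needed beyond their definition, which is why convexity plays no role.

The theorem supplies the stable splitting required by the preconditioners of \cite[Sec.~4]{BN}. Their other two hypotheses, the continuity of the smoother and of the transfer operators, are local estimates that we have not revisited. As in \cite{BN}, the mesh is quasi-uniform. We use this in Theorem~\ref{thm:potential}, where the global operator $R$ is applied with a single scale $h$, so graded meshes are not covered by the present argument.

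\appendix
\section{Proof of Lemma~\ref{lem:dof}}\label{app}

For the reader's convenience, we give a condensed version of the arguments in \cite{BM}. Let $M:=\max_\sigma|\dof_\sigma(v)|$.
\begin{itemize}
 \item ($k=n-1$) Let $\gamma:=\crl v$, which is constant. Testing with $b_K\gamma$ and integrating by parts gives $h\|\gamma\|_K\lesssim\|v\|_K$. Let $\ell$ be the field with $\crl\ell=\gamma$ that equals $\frac12\gamma\times\xv_K$ if $n=3$ and is a multiple of $\xv_K^\perp$ if $n=2$. Then $\|\ell\|_K\lesssim\|v\|_K$, and $\int_Kv\cdot\ell=0$ by the definition of the space. Write $v-\ell=\grad q$, where $q$ has zero mean. Since $\dive v$ is constant, \eqref{eq:poincare} gives
 \begin{align*}
  \|v\|_K^2=\int_Kv\cdot\grad q=\int_{\partial K}(v\cdot\nv_{\partial K})\,q\lesssim h^{n/2}M|q|_{1,K}\lesssim h^{n/2}M\|v\|_K.
 \end{align*}
 \item ($k=1$, $n=3$) The previous case, applied on each facet, gives $\|\nv\times v\|_{\partial K}\lesssim hM$. Applied to $\crl v$, whose degrees of freedom are $\lesssim M/h$ by \eqref{eq:stokes}, it gives $\|\crl v\|_K\lesssim h^{1/2}M$. Since $\dive v=0$, the regularized Poincar\'e operator \cite[(3.12), Cor.~3.4]{CM} provides $\xi$ with $\crl\xi=v$ and $\|\xi\|_K+h|\xi|_{1,K}\lesssim h\|v\|_K$. The constant is uniform: after rescaling, $K$ lies in a fixed ball and is star-shaped with respect to another fixed ball, so one operator serves all elements. Integration by parts and \eqref{eq:poincare} now give
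 \begin{align*}
  \|v\|_K^2\le\|\crl v\|_K\|\xi\|_K+\|\nv\times v\|_{\partial K}\|\xi\|_{\partial K}\lesssim h^{3/2}M\|v\|_K.
 \end{align*}
\end{itemize}

\end{document}
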